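# From Subgraphs to Graphs: Local Structure Determines Any Graph up to Few Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs such as GNN-AK represent each node by an encoding of its $r$-hop egonet. Their ideal form, the Subgraph-1-WL test, confuses some non-isomorphic graphs at every fixed radius. We bound how different such graphs can be. If removing an $\eta$ fraction of the $m$ edges splits $G$ into clusters of diameter at most $r/2$, then every graph confused with $G$ is within $O(m\eta\log(e/\eta))$ edits of it. Nothing is assumed about degrees, features or cluster sizes. Consequently, radius $O(\varepsilon^{-1}\log(1/\varepsilon)\log n)$ determines **every** $n$-node graph up to $\varepsilon m$ edits, and radius $O(\varepsilon^{-1}\log(1/\varepsilon))$ suffices when a fixed minor is excluded. Both bounds are optimal up to the factor $\log(1/\varepsilon)$, and a construction over an arbitrary base graph shows that $\eta$ is the right parameter. At a slightly larger radius a single layer is enough, and the guarantee tolerates errors in the embedding. One layer with an injective kernel therefore approximates every graph parameter that is Lipschitz under edits.

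## 1 Introduction

Message Passing Neural Networks (MPNNs) are bounded in expressiveness by the 1-WL test (Xu et al., 2019; Morris et al., 2019). A successful remedy is to let each node encode a surrounding subgraph. Zhao et al. (2022) develop this idea into GNN-AK, which applies a base GNN as a kernel to all egonets. They describe its ideal behavior by the Subgraph-1-WL test, which repeatedly hashes colored egonets.

The design rests on a divide-and-conquer principle: a difference between two graphs should be visible in their subgraphs. Taken literally, the principle is false. Zhao et al. show that certain CFI pairs (Cai et al., 1992) defeat the test at radius at most 4, even with a perfect kernel. They suggest that the outcome at larger radii depends on the base graph.

The two graphs in such a pair, however, differ by the rewiring of two edges. For most learning targets this failure is harmless. The question that matters for learning is whether a local model can confuse graphs that are *far apart*. Newman & Sohler (2013) rule this out for bounded-degree graphs that break into pieces of constant size. There are finitely many such pieces, so one can count them in both graphs and pair them up. With large degrees, large pieces or real-valued features, a piece may occur only once, and this method breaks down.

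**Present Work.** We prove an approximate form of the divide-and-conquer principle for all graphs. We cut one graph into clusters, repeatedly place each cluster on a random copy of itself in the other graph, and match whichever nodes are still free on both sides. The copies overlap heavily, but we show that the overlaps cost only a logarithmic factor. Our contributions are:

- **A General Local-to-Global Theorem.** The error of Subgraph-1-WL on any graph is at most the cost of a low-diameter partition, up to a logarithmic factor (Theorem 1).
- **Nearly Matching Lower Bounds.** That cost is necessary on blow-ups of every base graph (Theorem 2). Radius $\Omega(\varepsilon^{-1}\log n)$ is necessary in the worst case (Theorem 3).
- **A Robust One-Layer Realization.** Edit distance is at most twice the distance between one-layer embeddings, plus a small additive term (Theorem 4). This gives a universal approximation theorem for local GNNs.
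- **Size-Independent Radius.** On minor-free graphs of arbitrary degree, the radius depends only on the accuracy and the excluded minor (Theorem 5).

## 2 Related work

Subgraph GNNs have mostly been studied through their position in the WL hierarchy (Zhang & Li, 2021; Frasca et al., 2022; Papp & Wattenhofer, 2022). Chen et al. (2025) prove that the egonet test is exact on connected graphs with no cycle longer than $2r+1$, under an additional separability assumption when $r\ge2$. Shotgun assembly (Mossel & Ross, 2019) studies exact recovery from egonets for random graphs.

The closest earlier result is the theorem of Newman & Sohler (2013); see also Elek (2012). It says that a large bounded-degree hyperfinite graph is determined up to $\varepsilon n$ edits by its approximate egonet frequencies. Related testing results without a degree bound cover forests (Kusumoto & Yoshida, 2014) and outerplanar graphs (Babu et al., 2016).

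For higher-order tests, Dahan et al. (2026) show that $O(\varepsilon^{-1}\log n)$-WL separates graphs that are $\varepsilon n^2$ edits apart, which says nothing about sparse graphs. At the scale $\varepsilon m$ used here, order $\Omega(n)$ can be necessary for constant $\varepsilon$ (O'Donnell et al., 2014). Our results (i) apply to every graph, (ii) measure error relative to its number of edges, and (iii) come with nearly matching lower bounds. **Appendix A.1 credits the techniques we use.**

## 3 General Framework and Theory

Graphs $G=(\mathcal V,\mathcal E)$ are finite, simple and nonempty, with $n$ nodes and $m$ edges. Nodes and edges may carry features from arbitrary sets, and isomorphisms must preserve them. Let $\mathcal N_r(v)$ be the set of nodes within distance $r$ of $v$. The *$r$-egonet* of $v$ is the induced subgraph $G[\mathcal N_r(v)]$ with the root $v$ marked, and its isomorphism class is the *$r$-type* of $v$. In GNN-AK$^+$, the distance-to-centroid feature supplies this mark. Put $\operatorname{vol}(v)=1+\deg v$, extended additively to sets, so that $\operatorname{vol}(G)=n+2m$.

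Two observations drive the results. **Insight 1: A cluster has copies everywhere.** If the test confuses $G$ with $H$, then the copies in $H$ of a low-diameter cluster of $G$ are spread exactly evenly over each color class. **Insight 2: Conflicts move but do not multiply.** When a copy overlaps the region already matched, it leaves some edges with only one matched end. Each such edge inside the copy replaces one that already existed in the other graph. New conflicts arise only at cluster boundaries.

### 3.1 From Subgraphs to Graphs

**Definition 3.1 (Subgraph-1-WL; Zhao et al., 2022).** Fix $r\ge1$. Initially nodes are colored by their features. In each iteration, every node is recolored by the HASH of its currently colored $r$-egonet, where HASH is injective on isomorphism classes. We write $G\equiv_r H$ if the color histograms of $G$ and $H$ agree at every iteration.

**Definition 3.2 (Edit distance).** A *matching* is an injective, feature-preserving map from a subset of $\mathcal V_G$ to $\mathcal V_H$. An edge of either graph is *kept* if its ends are matched to the ends of an edge with the same feature. The *cost* of the matching is the number of unmatched nodes and unkept edges in the two graphs. Let $\operatorname{ED}(G,H)$ be the least cost, and let
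$$d(G,H)=\frac{\operatorname{ED}(G,H)}{\operatorname{vol}(G)+\operatorname{vol}(H)}.$$

Thus $\operatorname{ED}$ counts the insertions and deletions of edges and isolated nodes needed to turn $G$ into a copy of $H$.

**Definition 3.3 (Cut fraction).** The *diameter* of a node set is measured using distances in the whole graph. Let $\eta_D(G)$ be the least fraction of edges running between clusters, over all partitions of $\mathcal V$ into clusters of diameter at most $D$. It is $0$ if $m=0$.

### 3.2 Theory: Expressiveness Analysis

All proofs are in the Appendix. We read $\eta\ln(e/\eta)$ as $0$ at $\eta=0$; it is increasing on $[0,1]$. Throughout, $0<\varepsilon\le1/3$ and $n\ge2$, and $K$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $G\equiv_r H$ and $\eta=\eta_{\lfloor r/2\rfloor}(G)$. Then*
$$\operatorname{ED}(G,H)\le 8m\,\eta\ln(e/\eta),\qquad\text{and hence}\qquad d(G,H)\le2\eta\ln(e/\eta).$$

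Only $G$ needs a good partition, and that partition need not be canonical or locally computable. Every graph has $\eta_D=O(\log n/D)$, which gives the following.

**Corollary 1.1.** *If $r\ge K\varepsilon^{-1}\log(1/\varepsilon)\log n$, then $G\equiv_rH$ implies $\operatorname{ED}(G,H)\le\varepsilon m$.*

We next show that the cut fraction is the right parameter. A *blow-up* of a graph $B$ replaces its nodes by independent sets of one common size and its edges by complete bipartite graphs, with arbitrary features. Define
$$\operatorname{err}_r(B)=\sup\{d(G,H): G\text{ is a blow-up of }B,\ H\equiv_rG\}.$$

**Theorem 2.** *Let $B$ have no isolated nodes, let $r\ge4$, and put $\eta=\eta_{\lfloor r/2\rfloor}(B)$. Then*
$$\tfrac1{12}\,\eta_{2r}(B)\le\operatorname{err}_r(B)\le2\eta\ln(e/\eta).$$

On the blow-ups of any class of base graphs, the worst-case error therefore tends to zero as $r\to\infty$ **if and only if** $\eta_D$ tends to zero uniformly on the class as $D\to\infty$.

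**Theorem 3.** *For every $\varepsilon\le1/54$ and infinitely many $n$, there are featureless $n$-node graphs $G,H$ of maximum degree 6 such that $d(G,H)\ge\varepsilon$ and $G\equiv_rH$ for all $r\le(K\varepsilon)^{-1}\log n$. For every $r$, there are also planar graphs with $G\equiv_rH$ and $d(G,H)=\Omega(1/r)$.*

For fixed small $\varepsilon$, the radius needed to determine all graphs to accuracy $\varepsilon$ is thus $\Theta(\log n)$.

## 4 Concrete Realization

Theorem 1 uses arbitrarily many iterations and exact equality of histograms. We now remove both requirements.

**One-layer model.** Let the kernel output a one-hot encoding $\mathbf e_{\mathrm{type}_r(v)}$ of the $r$-type, scaled by the volume of the root. Sum pooling gives
$$\mathbf h_G=\sum_{v\in\mathcal V}\operatorname{vol}(v)\,\mathbf e_{\mathrm{type}_r(v)}.$$

**Theorem 4.** *If $r\ge K\varepsilon^{-1}\log^5(1/\varepsilon)\log n$, then for every graph $G$ with at most $n$ nodes and every graph $H$,*
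$$\operatorname{ED}(G,H)\le2\,\|\mathbf h_G-\mathbf h_H\|_1+\varepsilon\big(\operatorname{vol}(G)+\operatorname{vol}(H)\big).\tag{1}$$

The factor 2 does not depend on the number of types. Call a graph parameter $f$ *edit-Lipschitz* if $|f(G)-f(H)|\le\operatorname{ED}(G,H)$ for all $G,H$. Examples are maximum cut, independence number, and the edit distance to any nonempty graph property.

**Corollary 4.1 (Universal approximation).** *Suppose that (1) holds for all $G$ in a nonempty class $\mathcal C$ and all $H$. For every edit-Lipschitz $f$ there is a readout $g$, 3-Lipschitz for the $\ell_1$ norm, such that*
$$|g(\mathbf h_G)-f(G)|\le2\varepsilon\operatorname{vol}(G)\qquad\text{for all }G\in\mathcal C.$$

By Theorem 4, $\mathcal C$ may consist of all graphs with at most $n$ nodes. The pairs in Theorem 3 show that radius $\Omega(\varepsilon^{-1}\log n)$ is needed already for maximum cut.

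**Choice of kernel.** These are statements about expressiveness with an injective kernel, and the embedding dimension can be large. Some assumption on the kernel is unavoidable, since in a graph of diameter at most $r$ every egonet is the whole graph. The theorems measure what is lost by looking only at egonets.

## 5 Improving Scalability: Constant Radius

The factor $\log n$ disappears on planar graphs, graphs of bounded treewidth, and all other classes that exclude a minor.

**Theorem 5.** *For every graph $F$ there is a constant $K_F$ such that the following hold for every $F$-minor-free $G$ and every $H$.*

1. *If $r\ge K_F\,\varepsilon^{-1}\log(1/\varepsilon)$ and $G\equiv_rH$, then $\operatorname{ED}(G,H)\le\varepsilon m$.*
2. *If $r\ge\varepsilon^{-K_F}$, then (1) holds.*

Part 1 is optimal up to $\log(1/\varepsilon)$ by Theorem 3. Part 2 removes the degree bound from the Newman–Sohler theorem on these classes. With Corollary 4.1, it gives one radius and one readout for graphs of all sizes.

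A kernel of fixed order suffices here. For some $k=k(F)$, the $k$-WL test separates each node-colored $F$-minor-free graph from all non-isomorphic graphs (Grohe, 2017). It can therefore replace HASH on graphs with node features.

## 6 Conclusion

Egonets of bounded radius cannot decide isomorphism, but they determine a graph almost as accurately as it can be cut into low-diameter clusters. This holds for arbitrary degrees and features, and it is nearly tight over every base graph. With logarithmic radius, a single layer approximately determines every graph. We leave open whether the factor $\ln(e/\eta)$ in Theorem 1 is necessary.

## References

- J. Babu, A. Khoury, I. Newman. Every property of outerplanar graphs is testable. *RANDOM*, 2016.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
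- K. Censor-Hillel, E. Haramaty, Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.
- Z. Chen, Q. Zhang, R. Wang. On the expressive power of subgraph graph neural networks for graphs with bounded cycles. arXiv:2502.03703, 2025.
- A. Czygrinow, M. Hańćkowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. *DISC*, 2008.
- A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- G. Elek. Finite graphs and amenability. *J. Funct. Anal.*, 2012.
- F. Frasca, B. Bevilacqua, M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*, 2022.
- M. Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory*. Cambridge, 2017.
- P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.
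- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- M. Kusumoto, Y. Yoshida. Testing forest-isomorphism in the adjacency list model. *ICALP*, 2014.
- W. Kuszmaul. Strongly history-independent storage allocation: New upper and lower bounds. *FOCS*, 2023.
- R. Levi, D. Ron. A quasi-polynomial time partition oracle for graphs with an excluded minor. *ACM Trans. Algorithms*, 2015.
- A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
- I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.
- R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.
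- D. Ornstein, B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.*, 1987.
- P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zhang, P. Li. Nested graph neural networks. *NeurIPS*, 2021.
- L. Zhao, W. Jin, L. Akoglu, N. Shah. From stars to subgraphs: Uplifting any GNN with local structure awareness. *ICLR*, 2022. arXiv:2110.03753.

## A Appendix

### A.1 Additional Related Work

**Rounding and tiling.** Assembling a global map from pieces with small boundary goes back to the quasi-tilings of Ornstein & Weiss (1987), which use many widely separated scales. Our process uses one cluster scale. It resembles the correlated rounding of Kleinberg & Tardos (2002), with the added constraint that the map be injective. Following a discrepancy through a random greedy process is familiar from dynamic algorithms (Censor-Hillel et al., 2016), and a similar logarithmic overhead appears in history-independent allocation (Kuszmaul, 2023).

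**Partitions and lower bounds.** The partitions in Lemma 2 are known; we include proofs to record their locality. The first is due to Calinescu et al. (2001). The second is the contraction procedure of Czygrinow et al. (2008), in a randomized form also used by Levi & Ron (2015). Theorem 2 superimposes many parity twists in the style of Cai et al. (1992). Theorem 3 uses the standard comparison of a high-girth graph with its bipartite double cover.

### A.2 The Stitching Process

A *patch* is an isomorphism $\varphi:G[C]\to H[C']$ between induced subgraphs such that $\deg_H\varphi(x)=\deg_Gx$ for all $x\in C$. Let $\operatorname{out}_C(x)$ be the number of edges from $x$ to nodes outside $C$. Then $\operatorname{out}_{C'}(\varphi(x))=\operatorname{out}_C(x)$.

Start with the empty matching, and call unmatched nodes *free*. To *apply* a patch $\varphi$, match $x$ to $\varphi(x)$ for all $x$ in
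$$S=\{x\in C: x\text{ and }\varphi(x)\text{ are both free}\}.$$
An edge of either graph is *open* if both its ends are free, and *loose* if exactly one is.

**Lemma 1.** *Along any sequence of patches, we can maintain one token on each loose edge so that:*

1. *Applying $\varphi$ creates at most $2\sum_{x\in S}\operatorname{out}_C(x)$ tokens.*
2. *A token stays in place until the free end of its edge is matched. It then disappears, or moves to the image of its edge under $\varphi$ or $\varphi^{-1}$.*
3. *At all times, the number of unkept edges is at most*
$$\#\text{tokens created}+\#\text{moves}+\#\text{open edges}.$$

*Proof.* Suppose an edge $xy$ of $G$ becomes loose. It was open, and we may assume $x\in S$ and $y\notin S$. If $y\notin C$, create a token on $xy$.

If $y\in C$, then $\varphi(y)$ was already matched, since otherwise $y\in S$. So $\varphi(x)\varphi(y)$ was a loose edge of $H$, and its free end $\varphi(x)$ is now being matched. Move its token to $xy$. Distinct edges take distinct tokens, because $\varphi$ is injective.

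Treat the edges of $H$ symmetrically, and discard the remaining tokens on edges that are no longer loose. This proves 1 and 2.

If an edge is not open and has never been loose, then its two ends were matched in the same step, so it is kept. Each edge that has ever been loose received a token by creation or by a move. This proves 3. ∎

Below, patches arrive according to finitely many Poisson clocks, which gives a continuous-time Markov chain with finitely many states. We use the standard fact that the expected number of events up to a stopping time equals the expected integral of their rate.

### A.3 Proof of Theorem 1

Run Subgraph-1-WL on the disjoint union $G\sqcup H$. Since the root is marked, each iteration refines the color partition. The partition therefore stabilizes at some coloring $\chi$. Nodes of equal color have isomorphic $\chi$-colored $r$-egonets, and in particular equal features and degrees. Since $G\equiv_rH$, each color $a$ occurs the same number $n_a$ of times in the two graphs.

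Put $D=\lfloor r/2\rfloor$. Fix a partition of $G$ into clusters of diameter at most $D$ that cuts $c=\eta m$ edges.

**Step 1: Copies are evenly spread.** Fix a cluster $C$ and a node $u\in C$. A *copy* of $C$ is a color-preserving isomorphism from $G[C]$ onto an induced subgraph of $G\sqcup H$ whose node set has diameter at most $D$.

If a copy sends $u$ to $z$, then its image lies in $\mathcal N_D(z)$. All paths of length at most $D$ between image nodes lie in $\mathcal N_{2D}(z)\subseteq\mathcal N_r(z)$. Hence the number of copies sending $u$ to $z$ depends only on the colored $r$-egonet of $z$, and so only on $\chi(z)$. This number is positive for $z=u$, because the identity is a copy.

It follows that the set $\Phi_C$ of copies with image in $H$ is nonempty, and that
$$\Pr_{\varphi\in\Phi_C}[\varphi(u)=z]=1/n_a\qquad\text{for all }z\in\mathcal V_H\text{ with }\chi(z)=\chi(u)=a.\tag{2}$$
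Every member of $\Phi_C$ is a patch.

**Step 2: Free nodes disappear quickly.** Give each cluster $C$ an independent Poisson clock of rate 1. When it rings, apply a uniformly random member of $\Phi_C$.

Patches preserve colors, so the fraction $f_a$ of free nodes in color $a$ is always the same in $G$ and $H$. By (2), each pair $(u,z)\in\mathcal V_G\times\mathcal V_H$ of color $a$ is proposed at rate $1/n_a$. Thus every free node of color $a$, in either graph, is matched at rate exactly $f_a$. From any starting state,
$$\frac{d}{dt}\mathbb E f_a=-\mathbb E[f_a^2]\le-(\mathbb Ef_a)^2,\qquad\text{so}\qquad\mathbb Ef_a(t)\le\frac1{1+t}.\tag{3}$$

**Step 3: Tokens move rarely.** Run the process until time $T$. Each node $x$ of $G$ is matched at most once, always through its own cluster $C(x)$. By Lemma 1, at most $2\sum_x\operatorname{out}_{C(x)}(x)=4c$ tokens are created.

Suppose a token is created on an edge whose ends have colors $a$ and $b$. Moves preserve this pair of colors, so the token always moves at rate at most $f_a+f_b$. Apply (3) from the state at its creation. Conditionally on the history up to then, its expected number of moves is at most $2\ln(1+T)$.

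**Step 4: Conclusion.** The free nodes have the same total degree in both graphs, and this total bounds the combined number of open edges. By (3), its expectation at time $T$ is at most $2m/(1+T)$. Match the remaining free nodes arbitrarily within their colors; kept edges remain kept. Lemma 1 gives
$$\operatorname{ED}(G,H)\le4c+8c\ln(1+T)+\frac{2m}{1+T}.$$
If $c=0$, let $T\to\infty$. Otherwise take $1+T=m/c$, which gives $6c+8c\ln(m/c)\le8c\ln(em/c)$. The bound on $d$ follows from $\operatorname{vol}(G)+\operatorname{vol}(H)\ge4m$. ∎

### A.4 Local Partitions and Proof of Corollary 1.1

A *$\rho$-local rule* assigns, in every graph, a weight $w(v,C)\ge0$ to each node $v$ and each nonempty $C\subseteq\mathcal N_\rho(v)$. We require that:

- isomorphisms between $\rho$-egonets preserve the weights attached to their roots;
- $\sum_{(v,C):\,x\in C}w(v,C)=1$ for every node $x$.

The *boundary* of the rule at $x$ is
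$$\kappa(x)=\sum_{(v,C):\,x\in C}w(v,C)\operatorname{out}_C(x).$$
Our rules come from random partitions: $w(v,C)$ is the probability that $C$ is the cluster with center $v$. Then $\kappa(x)$ is the expected number of cut edges at $x$.

**Lemma 2.**

1. *For every integer $p\ge1$, there is a $2p$-local rule with $\kappa(x)\le\deg(x)\ln(6n)/p$ on all $n$-node graphs. Moreover, $\eta_{2p}(G)\le\ln(6n)/p$.*
2. *For every graph $F$ and $0<\gamma\le1/2$, there is a $\gamma^{-O_F(1)}$-local rule with $\sum_x\kappa(x)\le\gamma\operatorname{vol}(G)$ on all $F$-minor-free graphs.*

*Proof.* (1) Choose $R\in\{1,\dots,p\}$ and an ordering of the nodes, uniformly and independently. Assign each node $x$ to the first node of $\mathcal N_R(x)$. Clusters have diameter at most $2p$, and the law of the cluster with center $v$ is determined by the $2p$-egonet of $v$.

If an edge $xy$ is cut, then the first node of $\mathcal N_R(x)\cup\mathcal N_R(y)$ lies in only one of these two sets. Its distance from $\{x,y\}$ is then exactly $R$. List the nodes by nondecreasing distance from $\{x,y\}$. For the $j$-th listed node to play this role, $R$ must equal its distance, and it must precede the previous $j-1$ listed nodes in the random ordering. This has probability at most $1/(pj)$. Summing over $j$ bounds the cut probability by $\ln(6n)/p$.

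(2) Start with singleton clusters, each its own center. In each round, every center draws a fair coin and a random priority. Every cluster with a neighbor picks an adjacent cluster with which it shares the most edges, breaking ties by priority. Each tails cluster that picked a heads cluster merges into it, and the heads cluster keeps its center.

Clusters stay connected. Their radius about the center satisfies $R_{j+1}\le3R_j+1$, so $R_j\le(3^j-1)/2$. The outcome of round $j+1$ at a center $v$ depends only on the clusters at most two adjacency steps from its own. These lie within distance $5R_j+2\le3^{j+1}$ of $v$. By induction, $j$ rounds define a $3^{j+1}$-local rule.

If $G$ is $F$-minor-free, so is the graph obtained by contracting the clusters. Such graphs have degeneracy at most some $a=a(F)\ge1$, and hence an orientation of out-degree at most $a$. Weight each pick by the number of edges between its two clusters. If $X$ edges are currently cut, the picks have total weight at least $X/a$.

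Each pick is carried out with probability $1/4$, and no pair of clusters merges in both directions. Each round thus multiplies the expected cut by at most $1-1/(4a)$. Take $j=\lceil4a\ln(1/\gamma)\rceil$. ∎

Corollary 1.1 follows from Theorem 1 and Lemma 2(1) with $p=\lfloor r/4\rfloor$. ∎

### A.5 Proof of Theorem 2

A partition of $B$ lifts to a partition of any blow-up with the same cut fraction. Nodes above distinct base nodes keep their distance, and distinct nodes above the same base node are at distance 2. Since $\lfloor r/2\rfloor\ge2$, Theorem 1 gives the upper bound.

**Construction.** Let $B_2$ be the blow-up with two nodes $x^0,x^1$ above each node $x$. Call a path $x_0\dots x_k$ of $B$ *long* if its ends are at distance more than $2r$ in $B$. It gives a cycle
$$x_0^0,\ x_1^0,\ \dots,\ x_k^0,\ x_{k-1}^1,\ \dots,\ x_1^1$$
in $B_2$. Let $\mathcal Z$ be the set of these cycles, and choose one edge $e_Z$ of each $Z\in\mathcal Z$.

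For $i\in\mathbb F_2$, the graph $G_i$ has nodes $(u,a)$ with $u\in\mathcal V_{B_2}$ and $a\in\mathbb F_2^{\mathcal Z}$. The feature of $(u,a)$ is $u$. Whenever $uu'$ is an edge of $B_2$, join $(u,a)$ to $(u',a')$ by an edge with feature
$$\big(a_Z+a'_Z+i\cdot\mathbf 1[uu'=e_Z]\big)_{Z\ni uu'}.$$
Both $G_0$ and $G_1$ are blow-ups of $B$.

**The test fails.** Take $(p,a)$ in $G_i$ and $(p,a')$ in $G_j$, where $p$ lies above $x$. Let $Y$ be the set of nodes of $B_2$ above $\mathcal N_r(x)$. The ends of a long path cannot both lie in $\mathcal N_r(x)$, so the edges of each $Z$ inside $Y$ form a forest. We can therefore choose $g_Z:Y\to\mathbb F_2$ with $g_Z(p)=a_Z+a'_Z$ and
$$g_Z(u)+g_Z(u')=(i+j)\,\mathbf 1[uu'=e_Z]$$
for all edges $uu'$ of $Z$ inside $Y$.

The map $(u,b)\mapsto(u,b+(g_Z(u))_Z)$ is an isomorphism between the subgraphs of $G_i$ and $G_j$ induced on $Y\times\mathbb F_2^{\mathcal Z}$. It restricts to an isomorphism between the egonets of $(p,a)$ and $(p,a')$, and it preserves first coordinates. By induction, the color of $(p,a)$ in either graph depends only on $p$ at every iteration. Hence $G_0\equiv_rG_1$.

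**The graphs are far apart.** Any matching extends, at no greater cost, to a bijection $(u,a)\mapsto(u,a+s(u,a))$. Choose one node $(u,a_u)$ above each node $u$ of $B_2$, uniformly and independently. Call an edge of $B_2$ *bad* if its chosen copy in $G_0$ is not kept.

Every $Z$ contains a bad edge. Otherwise we would have
$$s_Z(u,a_u)+s_Z(u',a_{u'})=\mathbf 1[uu'=e_Z]$$
on all edges of $Z$, and summing would give $0=1$.

The projections of the bad edges therefore meet every long path. Deleting them from $B$ leaves components of diameter at most $2r$, measured in $B$. So at least $\eta_{2r}(B)|\mathcal E_B|$ of the $4|\mathcal E_B|$ edges of $B_2$ are bad.

Taking expectations, at least an $\eta_{2r}(B)/4$ fraction of the $m$ edges of $G_0$ are unkept. Equally many are unkept in $G_1$. Each graph has at most $m$ nodes, and hence volume at most $3m$. Thus $d(G_0,G_1)\ge\eta_{2r}(B)/12$. ∎

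### A.6 Proof of Theorem 3

Let $Y$ be a graph of girth greater than $2r+1$. Let $G$ consist of two copies of $Y$, and let $H$ be the bipartite double cover of $Y$. In both graphs, each $r$-egonet is a tree that projects isomorphically onto an egonet of $Y$. By induction, each node receives the color of its projection, so $G\equiv_rH$.

Suppose that at least $b$ edges must be deleted to make $Y$ bipartite. Since $H$ is bipartite and has as many edges as $G$, their maximum cuts differ by at least $2b$. In particular $\operatorname{ED}(G,H)\ge2b$. Taking $Y$ to be the cycle of length $2r+3$ proves the planar statement.

For every large prime $q\equiv1\pmod{20}$, Lubotzky et al. (1988) give a 6-regular graph $X$ on $N=q(q^2-1)/2$ nodes, with girth at least $2\log_5q$ and least adjacency eigenvalue at least $-2\sqrt5$. For any $\sigma\in\{\pm1\}^N$, the number of edges with equal signs is
$$\tfrac12\sum_{xy\in\mathcal E_X}(1+\sigma_x\sigma_y)\ge\tfrac12(3-\sqrt5)N\ge N/3.$$

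Let $L$ be the largest odd integer at most $1/(54\varepsilon)$. Obtain $Y$ from $X$ by replacing each edge with a path of length $L$. Since $L$ is odd, we may take $b=N/3$. Also $\operatorname{vol}(G)=\operatorname{vol}(H)\le18NL$, so $d(G,H)\ge1/(54L)\ge\varepsilon$.

Finally $n\le6NL$. For large $q$, the girth of $Y$ is therefore at least $2L\log_5q=\Omega(\varepsilon^{-1}\log n)$. ∎

### A.7 Proofs of Theorems 4 and 5

With one layer there is no stable coloring, so (2) is unavailable. We instead run the process in phases of decreasing radius.

**Lemma 3.** *Let $J=\lceil\log_{8/7}(1/\varepsilon)\rceil$. Suppose that a $\rho$-local rule satisfies*
$$\sum_{x\in Y}\kappa(x)\le\gamma\big(\operatorname{vol}(Y)+\varepsilon\operatorname{vol}(G)\big)\qquad\text{for all }Y\subseteq\mathcal V_G.\tag{4}$$
*Let $r\ge2J\rho+1$ and let $H$ be any graph. Put $W=\operatorname{vol}(G)+\operatorname{vol}(H)$ and $\Delta=\|\mathbf h_G-\mathbf h_H\|_1$. Then*
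$$\operatorname{ED}(G,H)\le2\Delta+\big(2\varepsilon+O(\gamma\log^4(1/\varepsilon))\big)W.$$

*Proof.* Let $A$ and $A'$ be the current sets of free nodes of $G$ and $H$, and let $U=\operatorname{vol}(A)+\operatorname{vol}(A')$. We start a new phase as long as $U>\max(2\Delta,\varepsilon W)$. A phase that starts with $U=U_0$ ends as soon as $U\le\frac78U_0$. There are at most $J$ phases.

**Step 1: The clocks.** Phase $j$ uses the radius $s=r-(2j-1)\rho\ge\rho+1$. For an $s$-type $\alpha$, let $N_\alpha$ be its number of occurrences in $G\sqcup H$.

Consider a pair $(v,C)$ in $G$, where $v$ has $s$-type $\alpha$, and an isomorphism $\psi$ from the $s$-egonet of $v$ to the $s$-egonet of a node of $H$. For each such choice, apply $\psi|_C$ at rate
$$\frac{w(v,C)}{N_\alpha\,|\operatorname{Aut}\alpha|}.$$
The total rate belonging to $(v,C)$ is at most $w(v,C)$. Since $C\subseteq\mathcal N_\rho(v)$, the map $\psi|_C$ preserves $(s-\rho)$-types. In particular it preserves degrees, so it is a patch.

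**Step 2: Matching rates.** The *pattern* $\tau$ of a triple $(v,C,x)$ with $x\in C$ is the isomorphism class of the $s$-egonet of $v$ with $C$ and $x$ marked. It determines $w_\tau=w(v,C)$ and $\mu_\tau=w(v,C)\operatorname{vol}(x)$.

For a node set $Y$ of $G\sqcup H$, let $n_\tau(Y)$ count the triples of pattern $\tau$ with $x\in Y$. Let $N_\tau$ count all triples of pattern $\tau$. Sums below range over patterns that occur. By the definition of a local rule,
$$\sum_\tau w_\tau n_\tau(\{x\})=1,\qquad\sum_\tau\mu_\tau n_\tau(Y)=\operatorname{vol}(Y),\qquad\sum_\tau\mu_\tau N_\tau=W.\tag{5}$$

The orbit–stabilizer theorem gives $N_\tau=N_\alpha|\operatorname{Aut}\alpha|/|\operatorname{Aut}\tau|$. Exactly $|\operatorname{Aut}\tau|$ isomorphisms send a given triple of pattern $\tau$ in $G$ to a given one in $H$, so their total rate is $w_\tau/N_\tau$. A free node $x$ of $G$ is therefore matched at rate
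$$\lambda(x)=\sum_\tau w_\tau\,n_\tau(\{x\})\,\frac{n_\tau(A')}{N_\tau}.\tag{6}$$
The same formula, with $A$ in place of $A'$, holds in $H$. These rates are at most 1 and do not increase during a phase.

**Step 3: Phases are short.** The number $n_\tau(\{x\})$ depends only on the $(s+\rho)$-type of $x$. All pairs matched in earlier phases have equal $(s+\rho)$-types, and $s+\rho\le r$. Identify each $(s+\rho)$-type $\beta$ with its set of nodes. At the start of the phase, (5) gives
$$\begin{aligned}\sum_\tau\mu_\tau|n_\tau(A)-n_\tau(A')|&\le\sum_\beta|\operatorname{vol}(A\cap\beta)-\operatorname{vol}(A'\cap\beta)|\\&=\sum_\beta|\operatorname{vol}(\mathcal V_G\cap\beta)-\operatorname{vol}(\mathcal V_H\cap\beta)|\le\Delta.\end{aligned}$$

Put $Q=\sum_\tau\mu_\tau\min(n_\tau(A),n_\tau(A'))$. At the start of the phase, $Q\ge(U_0-\Delta)/2\ge U_0/4$. By (5), $Q$ decreases by no more than $U$ does. Hence $Q\ge U_0/8$ until the phase ends.

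By (6), the Cauchy–Schwarz inequality and (5), $U$ decreases at expected rate
$$2\sum_\tau\mu_\tau\frac{n_\tau(A)\,n_\tau(A')}{N_\tau}\ge\frac{2Q^2}W\ge\frac{U_0^2}{32W}.$$
Its total decrease is at most $U_0$. So from any state within the phase,
$$\mathbb E[\text{remaining duration of the phase}]\le32W/U_0\le32/\varepsilon.\tag{7}$$

**Step 4: Few tokens are created.** By Lemma 1 and (4), tokens are created at rate at most $2\sum_{x\in A}\kappa(x)\le4\gamma U_0$. By (7), the expected number created over all phases is at most $128\gamma JW$.

**Step 5: Tokens move rarely.** Put $\ell=\ln(1/\varepsilon)\ge1$. Call a node $x$ *late* if it is matched at time $t$, measured from the start of the current phase, and $\lambda(x)>\ell/t$ just before that moment.

Let $\Lambda(x)$ be the integral of the matching rate of $x$ since the start of the whole process. Rates do not increase within a phase, so a late node is still free when $\Lambda(x)$ reaches $\ell$. The process $\mathbf 1[x\text{ free}]\,e^{\Lambda(x)}$ starts at 1, has zero drift, and is bounded on bounded time intervals. It is thus a nonnegative martingale, and the maximal inequality gives $\Pr[x\text{ late}]\le e^{-\ell}=\varepsilon$.

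Matching $x$ releases at most $\deg x$ tokens. Moves caused by late nodes therefore number at most $\varepsilon W$ in expectation.

The other moves of a given token occur at rate at most $\min(1,\ell/t)\le2\ell/(1+t)$. The integral of this bound over any interval of length $\Theta$ is at most $2\ell\ln(1+\Theta)$. Apply (7) and Jensen's inequality at the creation of the token and at the start of each later phase. Conditionally on the history at its creation, the expected number of these moves is at most
$$2J\ell\ln(1+32/\varepsilon)=O(\log^3(1/\varepsilon)).$$

**Step 6: Conclusion.** At the end, the unmatched nodes and open edges together number at most $U\le2\Delta+\varepsilon W$. By Steps 4 and 5, the expected number of creations and moves is at most $\varepsilon W+O(\gamma\log^4(1/\varepsilon))W$. Lemma 1 completes the proof. ∎

**Proof of Theorem 4.** Let $\varepsilon'$ be a sufficiently small constant multiple of $\varepsilon$, and put $\gamma=\varepsilon'/\ln^4(1/\varepsilon')$. The rule of Lemma 2(1) with $p=\lceil\ln(6n)/\gamma\rceil$ satisfies (4). Lemma 3, applied with $\varepsilon'$, gives (1) whenever $r\ge4Jp+1$. This threshold is $O(\varepsilon^{-1}\log^5(1/\varepsilon)\log n)$. ∎

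**Proof of Theorem 5.** Klein et al. (1993) prove that $F$-minor-free graphs satisfy $\eta_D=O_F(1/D)$ for all $D\ge1$. Part 1 follows from Theorem 1.

For part 2, choose $\varepsilon'$ and $\gamma$ as above, and use Lemma 2(2) with parameter $\gamma\varepsilon'$. Then (4) holds with $\varepsilon'$ and $\rho=\varepsilon^{-O_F(1)}$, so Lemma 3 applies. ∎

### A.8 Proof of Corollary 4.1

For finitely supported vectors $\mathbf h$, define
$$g(\mathbf h)=\inf_H\Big[f(H)+2\|\mathbf h-\mathbf h_H\|_1+\varepsilon\big(\|\mathbf h\|_1+\operatorname{vol}(H)\big)\Big],$$
where $H$ ranges over all graphs. Let $G\in\mathcal C$, and note that $\|\mathbf h_G\|_1=\operatorname{vol}(G)$. By (1), every bracket at $\mathbf h=\mathbf h_G$ is at least $f(H)+\operatorname{ED}(G,H)\ge f(G)$. Taking $H=G$ gives $g(\mathbf h_G)\le f(G)+2\varepsilon\operatorname{vol}(G)$.

Finally, $g$ is an infimum of $(2+\varepsilon)$-Lipschitz functions and is finite at one point. It is therefore finite everywhere and 3-Lipschitz. ∎
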